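# The Price of Hidden Flips in Power Constrained Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

One way to keep a personalized trial adequately powered is to flip each action of a bandit algorithm with a fixed probability, without telling the algorithm. Yao et al. (2021) showed that this preserves regret when the class of environments is closed under flipping. We ask what it costs when the class is not closed. For two actions, i.i.d. contexts and bounded rewards, we determine the worst case over all classes up to logarithmic factors. Regret $T^a$ becomes $T^{(3-a)/(5-3a)}$ against the clipped oracle, so $\sqrt T$ becomes $T^{5/7}$. A meta-algorithm attains this rate using any given bandit algorithm as a black box. On some class with binary rewards no algorithm does better, even one that knows the class and the flip rate. The tight exponent for $\sqrt T$ is instead $2/3$ if the reward distributions of the two actions overlap, and $3/4$ if the flip rate depends on the context in an unknown way.

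## 1 Introduction

Mobile health studies often use a contextual bandit to personalize treatment while also collecting data to test whether the treatment works. The test needs both actions to keep being tried. Yao et al. (2021) turn a power requirement into a constraint that every action probability lie in $[\pi_{\min},1-\pi_{\min}]$, and they give wrappers that impose this constraint on an existing algorithm. Regret is then measured against a *clipped oracle* that obeys the same constraint.

Their simplest wrapper is *action flipping*. The algorithm proposes an action, the opposite action is performed with probability $\varepsilon=\pi_{\min}$, and the algorithm receives the reward without learning which action produced it. Their regret theorem assumes closure: the environment seen through the flips must again belong to the class that the algorithm can learn.

Classes that encode domain knowledge need not be closed. A model may say, for instance, that a treatment never fails for one type of user, and under flipping it will appear to fail sometimes. This raises a question: *if a class can be learned with a given regret, how well can it be learned from inside the flipping wrapper?*

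One might expect to lose only a constant factor, since a known flip rate can be inverted. One might also fear that some learnable classes become unlearnable. Neither is the case. The table gives the worst-case exponents, each tight over all classes.

| Setting | $T^a$ becomes | $\sqrt T$ becomes | Theorems |
|---|---|---|---|
| Known flip rate, overlapping rewards | $T^{1/(2-a)}$ | $T^{2/3}$ | 1, 2 |
| **Known flip rate** | $T^{(3-a)/(5-3a)}$ | $T^{5/7}$ | 1, 3 |
| Unknown, context-dependent flip rate | $T^{(2-a)/(3-2a)}$ | $T^{3/4}$ | 4 |

The middle row is the main result. Its upper bound combines two ways of removing flips. We can estimate what an algorithm would do on less noisy data, which costs exploration. We can also guess which records were flipped, which creates many candidate policies. The optimal method removes most flips in the first way and the rest in the second.

**Generalizable Insights for Machine Learning in Healthcare.** Whether a learner is told which action was delivered can change its regret exponent, even though the constraint on the trial stays the same. Designers who can pass on this information should do so. When they cannot, for example because the flip is made on the user's device for privacy, our results give the largest possible loss and show the value of a fixed, known flip rate.

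**Structure.** Section 3 sets up the model. Section 4 gives the lower bounds and Section 5 the matching meta-algorithms. Section 6 treats extensions. Complete proofs are in the Appendix.

## 2 Related Work

Greenewald et al. (2017) analyze regret against a clipped oracle. Yao et al. (2021) introduce the action flipping and data dropping wrappers, and Li et al. (2025) extend power-preserving clipping to habituation and recovery dynamics. We take the flipping wrapper as given and remove the closure assumption.

Another line of work studies bandits whose recommendations are not always followed. Della Penna et al. (2016), Kallus (2018) and Stirn and Jebara (2018) consider noncompliance, mainly when the performed action is observed. Hanna et al. (2024) study unobserved action erasures. Closest to our feedback model, Karakas et al. (2026) study best-arm identification through a known noisy action channel, where inverting the channel costs a factor that depends only on the channel. We consider arbitrary contextual classes, where the exponent itself changes.

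The closest general technique comes from supervised learning. Hopkins et al. (2024) make any learner robust by running it on all labelings of a sample and selecting among the outputs. Adapting this idea and selecting with EXP4 (Auer et al., 2002) turns $\sqrt T$ into $T^{3/4}$. This is the best bound for our problem that we know how to obtain from existing reductions. We show that it is suboptimal for a known flip rate and optimal for unknown, context-dependent rates.

Several of our tools are borrowed. Inverting label noise inside an expectation goes back to Kearns (1998); see also Natarajan et al. (2013). We combine it with the decomposition of Hoeffding (1948). U-statistics of channel-inverted samples also appear in Huang et al. (2020). Replay of logged data is due to Li et al. (2011), policy elimination with low-variance designs to Dudík et al. (2011), and experts that may abstain to Freund et al. (1997).

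To our knowledge, the worst-case regret under hidden flips has not been determined before. The main new step is a way to run policy elimination on a list of policies that the learner cannot sample and can only query statistically.

## 3 Technical Preliminaries: Notation, Model, and Regret

**Basic Notation.** Each user has a separate algorithm, so we consider one user. An *environment* is a distribution of $(C,R(0),R(1))$ on $\mathcal C\times[0,1]^2$, sampled independently in every round. A *class* $\Omega$ is any set of environments. Write
$$\mu(c,a)=\mathbb E[R(a)\mid C=c],\qquad \Delta(c,a)=\max_{a'}\mu(c,a')-\mu(c,a).$$
A *policy* is a map $h:\mathcal C\to\{0,1\}$. Its loss on a set $G\subseteq\mathcal C$ is
$$\ell_G(h)=\mathbb E[\Delta(C,h(C))\mathbf 1\{C\in G\}],$$
and $\ell=\ell_{\mathcal C}$. An *algorithm* maps its observed history and the current context to a probability of proposing action 1. All maps are measurable.

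A *regret profile* is a nondecreasing function $\mathcal R$ on the positive integers such that $\mathcal R(1)=1$ and $r_n=\mathcal R(n)/n$ is nonincreasing. An algorithm $\mathcal A$ *has profile $\mathcal R$ on $\Omega$* if, without flipping,
$$\mathbb E\sum_{t\le n}\Delta(C_t,A_t)\le\mathcal R(n)\quad\text{for all } n \text{ and all environments in }\Omega .$$

**Preliminaries: Action Flipping.** Fix $\varepsilon\in(0,1/2)$ and put $\lambda=1-2\varepsilon$. The algorithm proposes $A_t$. The wrapper performs $A'_t=A_t\oplus F_t$, where the $F_t\sim\mathrm{Bern}(\varepsilon)$ are independent. The algorithm observes only $(C_t,A_t,R_t)$, where $R_t=R_t(A'_t)$.

Whatever the algorithm does, $A'_t=1$ has conditional probability in $[\varepsilon,1-\varepsilon]$. This is the constraint on which the power analysis of Yao et al. rests. The clipped oracle performs the better action with probability $1-\varepsilon$, so the regret against it is
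$$\mathrm{reg}_c(T)=\lambda\,\mathbb E\sum_{t\le T}\Delta(C_t,A_t).$$

All our rates have the form
$$\Psi_\beta(T)=T\min_{1\le n\le T}\big\{r_n+(n/T)^\beta\big\}.$$
For $\mathcal R(n)=n^a$ with $0\le a\le1$, the choices $\beta=1,\ 2/3,\ 1/2$ give the three rows of the table. Throughout, $T\ge2$.

**Preliminaries: Records.** For $0\le\eta\le\varepsilon$, let $P_\eta$ be the law of the *record* $(C,A,R(A\oplus F))$, where $A$ is uniform and $F\sim\mathrm{Bern}(\eta)$. Uniform proposals inside the wrapper produce records from $P_\varepsilon$. For a record $z=(c,a,y)$, let $\bar z=(c,1-a,y)$, and let $\bar P_\eta$ be the image of $P_\eta$ under this map. Then
$$P_\eta=(1-\eta)P_0+\eta\bar P_0. \tag{1}$$

The first lemma is a version of data dropping and replay. Part (a) shows that any loss in rate comes from hiding the flips. Part (b) is the only way in which our meta-algorithms use $\mathcal A$.

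**Lemma 1.** *Let $\mathcal A$ have profile $\mathcal R$ on $\Omega$.*

*(a) If the flips are observed and flipped rounds are withheld from $\mathcal A$, then $\mathrm{reg}_c(T)\le\mathcal R(T)$.*

*(b) For every $n$, one can construct from $\mathcal A$ a map $s\mapsto h_s$ from $n$-tuples of records to policies such that, in every environment of $\Omega$, $\mathbb E\,\ell(h_S)\le4r_n$ for $S\sim P_0^n$.*

The proof is in Appendix A.1.

## 4 Flipping without Closure

We first show that hiding the flips can change the regret rate of every algorithm.

**Theorem 1.** *For each $\varepsilon$ there is $c_\varepsilon>0$ such that the following holds for every regret profile $\mathcal R$.*

*(a) There is a class $\Omega$ with binary rewards on which some algorithm has profile $\mathcal R$, but such that for every $T$, every algorithm inside the flipping wrapper has*
$$\sup_\Omega\ \mathrm{reg}_c(T)\ge c_\varepsilon\Psi_{2/3}(T).$$

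*(b) There is such a class with all mean rewards in $[1/4,3/4]$ if $\Psi_{2/3}$ is replaced by $\Psi_1$.*

*The wrapped algorithm may know $\Omega$, $\varepsilon$ and $T$.*

*Proof (Sketch).* An environment has $k$ unknown bits, each with a *payoff* context and a *signal* context. In the payoff context, the bit decides which action is better, by a small margin $g$. In the signal context, action 1 is clearly better. It never fails if the bit is 0, and it fails with probability of order $u$ if the bit is 1. Without flips, a learner therefore reads the bit at no cost in about $1/u$ visits.

We choose the mean of action 0 so that, after flipping, proposing action 1 reveals nothing. The learner must then propose action 0 about $1/u^2$ times, or pay about $1/g$ to learn the bit in the payoff context, or never learn it. Its regret is at least of order $\min\{k/u^2,\ k/g,\ gT\}$. For $\mathcal R(n)=\sqrt n$, take $k\asymp T^{3/7}$, $u\asymp T^{-1/7}$ and $g\asymp T^{-2/7}$. The full proof is in Appendix A.2. ∎

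## 5 Optimal Regret inside the Flipping Wrapper

We now match both bounds. The meta-algorithms need $\mathcal A$, $\mathcal R$, $\varepsilon$ and $T$. They never see the flips and need no description of $\Omega$.

### 5.1 Estimating Behavior on Less Noisy Data

The learner cannot draw records with a lower flip rate. It can, however, estimate the *expected* output of any procedure on such records.

**Lemma 2.** *Let $0\le\eta\le\varepsilon$ and suppose $P_0+\bar P_0\le\rho P_\eta$. Let $\varphi$ be a $[0,1]$-valued function of $n$ records, and let $\tau,\delta\in(0,1/2]$. From*
$$\big\lceil \rho n/(\lambda\tau)^2\big\rceil\cdot\big\lceil 8\log(1/\delta)\big\rceil$$
*independent records with law $P_\varepsilon$, one can estimate $\int\varphi\,dP_\eta^n$ to within $\tau$ with probability at least $1-\delta$. If $\eta>0$, the hypothesis always holds with $\rho=1/\eta$.*

*Proof (Sketch).* Invert the flips in every argument of $\varphi$ and average over all $n$-subsets of $m$ records. Inversion multiplies the variance of the degree-$j$ Hoeffding component by at most $(\rho/\lambda^2)^j$. Averaging multiplies it by at most $(n/m)^j$. Thus $m$ need only be linear in $n$. See Appendix A.3. ∎

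Say that an environment has *overlap $\rho$* if $P_0+\bar P_0\le\rho P_0$. This means that, in almost every context, the reward laws of the two actions have likelihood ratio at most $\rho-1$ in both directions. Binary rewards with means in $[1/4,3/4]$ have overlap 4. With overlap we may take $\eta=0$.

**Theorem 2.** *If $\mathcal A$ has profile $\mathcal R$ on $\Omega$ and all environments in $\Omega$ have a known overlap $\rho$, then some algorithm inside the flipping wrapper has $\sup_\Omega\mathrm{reg}_c(T)=O_{\varepsilon,\rho}(\Psi_1(T)\log T)$.*

*Proof.* Propose uniformly for the $O(\rho n\lambda^{-2}\log T)$ rounds required by Lemma 2 with $\eta=0$, $\tau=1/4$ and $\delta=1/T$. In each later context $c$, use these records to estimate $\mathbb P(h_S(c)=1)$ for $S\sim P_0^n$. Propose 1 if the estimate is at least $1/2$, and 0 otherwise.

If the estimate is within $1/4$, the proposed action $a$ satisfies $\mathbb P(h_S(c)=a)\ge1/4$, so $\Delta(c,a)\le4\,\mathbb E\Delta(c,h_S(c))$. The context is independent of the records. By Lemma 1(b), each later round therefore has expected gap at most $16r_n+1/T$. Minimize over $n$. ∎

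### 5.2 A Meta-Algorithm for General Classes

Without overlap, simulating nearly clean data requires $\eta\approx1/n$ and about $n^2$ rounds of exploration. We instead stop at $\eta\approx k/n$, which costs about $n^2/k$ rounds, and guess the remaining flips.

For an $n$-tuple $s$ and $I\subseteq[n]$, let $s^I$ be $s$ with $z$ replaced by $\bar z$ at the positions in $I$. Define the list
$$L(s)=\{h_{s^I}:|I|\le k\}.$$
It has at most $(n+1)^k$ members, and for $S\sim P_\eta^n$ it usually contains the policy trained on the unflipped sample. Competing with such a list costs about $\sqrt{kT}$. Balancing $n^2/k$ against $\sqrt{kT}$ gives $(n^2T)^{1/3}$, the second term of $\Psi_{2/3}$.

The difficulty is that we never possess $S$. Moreover, competing with a list requires small exploration probabilities, while Lemma 2 is affordable only at coarse additive accuracy. We therefore run a virtual copy of policy elimination for *every* $s$, and explore according to an upper quantile of the probabilities that the copies request. Coarse accuracy is enough to locate a quantile. A copy whose request is not met in a context falls asleep in that context for good. Since gaps are nonnegative, a good policy remains good on the contexts where its copy is still awake.

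The requests come from the following design. For a distribution $Q$ on policies, write $Q(a\mid c)=Q\{h:h(c)=a\}$.

**Lemma 3.** *Let $V$ be a finite set of policies, $\gamma\in(0,1)$ and $d\ge\max\{1,\log|V|\}$. From $\lceil d/\gamma\rceil$ independent contexts one can compute a distribution $Q$ on $V$ such that, with probability at least $1-|V|e^{-d}$,*
$$\mathbb E_C\Big[\frac1{Q(h(C)\mid C)+\gamma}\Big]\le8\quad\text{for all }h\in V .$$

This is a sampled form of the design of Dudík et al. (2011). A short proof is in Appendix A.4.

**Parameters.** Let $n$ attain the minimum in $\Psi_{2/3}(T)$, and set
$$J=\lceil\log_2T\rceil,\qquad k=J+\lceil(n^4/T)^{1/3}\rceil,\qquad \eta=\min\{\varepsilon,\ k/(8n)\},$$
$$\tau=\frac1{12J},\qquad d=k\log(n+1)+\log(4JT),\qquad e_j=\frac{8\sqrt{dT}}{2^{j}}.$$
If $d>T/4$, propose arbitrarily. Otherwise let $\gamma\le1/2$ be the power of two in $[\sqrt{d/T},\,2\sqrt{d/T})$, and let $\Gamma=\{\gamma,2\gamma,4\gamma,\dots,1/2\}$. Let $m$ be the number of records in Lemma 2 for $\rho=1/\eta$, accuracy $\tau$ and $\delta=1/(2J^2T)$. Below, $\mathbb P_S$ and $\mathbb E_S$ integrate over $S\sim P_\eta^n$ with the observed data held fixed.

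**Meta-Algorithm: Quantile Elimination.** Copy $s$ starts with the policies $V_1(s)=L(s)$ and is awake on $G_1(s)=\mathcal C$. For $j=1,\dots,J$, do the following, stopping after $T$ rounds in total.

1. **Request.** Propose uniformly for $\lceil d/\gamma\rceil$ rounds. From these contexts, copy $s$ computes the design $Q_j^s$ of Lemma 3 on $V_j(s)$.

2. **Poll.** Propose uniformly for $m$ rounds. For each context $c$, action $a$ and level $x\in\Gamma$, these records give, by Lemma 2, an estimate $\hat\theta_j(c,a,x)$ of
$$\theta_j(c,a,x)=\mathbb P_S\big(c\in G_j(S),\ Q_j^S(a\mid c)\ge x\big).$$
Let $q_j(a\mid c)$ be the largest $x\in\Gamma$ with $\hat\theta_j(c,a,x)\ge2\tau$, or $\gamma$ if there is none. Put
$$p_j(a\mid c)=\frac{q_j(a\mid c)}{q_j(0\mid c)+q_j(1\mid c)}.$$

3. **Sleep.** Set
$$G_{j+1}(s)=\{c\in G_j(s):\ Q^s_j(a\mid c)\le2q_j(a\mid c)\text{ for }a=0,1\}.$$

4. **Play and eliminate.** Propose from $p_j$ for $2^j$ rounds. Summing over these rounds, let
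$$\hat v_j^s(h)=2^{-j}\sum_t\frac{\mathbf 1\{C_t\in G_{j+1}(s),\ A_t=h(C_t)\}\,R_t}{p_j(A_t\mid C_t)}.$$
Let $V_{j+1}(s)$ consist of those $h\in V_j(s)$ for which $\hat v^s_j(h)$ is within $2e_j$ of its maximum over $V_j(s)$.

All quantities are evaluated on demand from the stored data. By induction on $j$, computing $p_j(\cdot\mid c)$ involves only finitely many copies and contexts. The procedure is therefore finite, though not efficient.

**Theorem 3.** *If $\mathcal A$ has profile $\mathcal R$ on $\Omega$, then Quantile Elimination inside the flipping wrapper has*
$$\sup_\Omega\ \mathrm{reg}_c(T)=O_\varepsilon\big(\Psi_{2/3}(T)\log^4T\big).$$

*Proof (Sketch).* In a typical context, at most a $6\tau$ fraction of the copies fall asleep in each epoch, so at least half stay awake. Markov's inequality then bounds $p_j$ by $2\gamma$ plus $2/\tau$ times the average request of the awake copies. Each copy receives the exploration that it requested wherever it stays awake. Its surviving policies thus have small loss on that set, and this bounds the loss of $p_j$. The full proof is in Appendix A.5. ∎

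**Corollary 1.** *Fix $\varepsilon$. Up to logarithmic factors, the worst case over classes of the minimax regret inside the flipping wrapper is:*

*(a) $T^{(3-a)/(5-3a)}$, among classes learnable with profile $n^a$;*

*(b) $T^{3/5}\mathcal R_0^{2/5}$, among classes learnable with regret $\mathcal R_0\in[1,T]$ at horizon $T$.*

*Proof.* Evaluate $\Psi_{2/3}$ in Theorems 1 and 3 for the profiles $n^a$ and $\min\{n,\mathcal R_0\}$. For (b), note that Theorem 3 uses the guarantee of $\mathcal A$ only at horizons up to $T$. ∎

## 6 Directions for Extensions

**Context-Dependent Flip Rates.** Suppose the flip probability is a function $\varepsilon(c)\in[\varepsilon',\varepsilon]$ that the algorithm does not know, where $0\le\varepsilon'<\varepsilon$. The clipped oracle is subject to the same rates, so
$$\mathrm{reg}_c(T)=\mathbb E\sum_{t\le T}(1-2\varepsilon(C_t))\Delta(C_t,A_t).$$
Any fixed amount of such uncertainty changes the exponent, and enumerating all relabelings becomes optimal.

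**Theorem 4.** *If $\mathcal A$ has profile $\mathcal R$ on $\Omega$, some algorithm has $\mathrm{reg}_c(T)\le4\Psi_{1/2}(T)$ for all environments in $\Omega$ and all rate functions. Conversely, for every profile there is a class with overlap 4, learnable with that profile, on which every algorithm has $\mathrm{reg}_c(T)\ge c_{\varepsilon,\varepsilon'}\Psi_{1/2}(T)$ for some environment and some rate function. Here $c_{\varepsilon,\varepsilon'}>0$.*

The proof is in Appendix A.6.

**Power for a Blinded Analyst.** Lemma 2 also applies to hypothesis tests. Suppose a test on $n$ records from $P_0$ has both error probabilities at most $1/3$. Changing the flip rate from 0 to $\eta=\min\{\varepsilon,1/(20n)\}$ changes its rejection probability by at most $1/20$. Estimate that probability to within $1/10$ and compare it with $1/2$. The resulting test has error probabilities at most $\delta$ and uses $O_\varepsilon(n^2\log(1/\delta))$ flipped records.

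The square is necessary. Take the single signal context (3) of Appendix A.2 with $M=1$ and $u=1/n$. Its bit can be tested with $O_\varepsilon(n)$ clean records, while each flipped record contributes Kullback–Leibler divergence $O(n^{-2})$.

**Contexts That Are Not I.I.D.** Some assumption on the contexts is needed. Let them arrive in the fixed order signal 1, payoff 1, signal 2, payoff 2, and so on. At signal $i$, action $b_i$ pays exactly $1/2$ and the other action pays $\mathrm{Bern}(1/2)$. At payoff $i$, action $b_i$ pays 1 and the other pays 0. Without flips, zero regret is attainable. With flips, signal $i$ reveals only $b_i\oplus F_{2i-1}$. For uniformly random bits, every algorithm then has expected regret at least $\lambda\varepsilon\lfloor T/2\rfloor$.

## 7 Discussion & Conclusion

The closure assumption for action flipping cannot be dropped, even if the wrapped algorithm is redesigned. With i.i.d. contexts, however, the loss is bounded for every class, and we have found its worst case for every regret profile.

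These results are information-theoretic. Our meta-algorithms can take exponential time, and a particular class may lose much less than the worst case. We have treated $\varepsilon$ as a constant and have not optimized the logarithms. The sharp dependence on $\varepsilon$ as it tends to zero, which matters for large trials, remains open.

## References

- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- N. Della Penna, M. Reid and D. Balduzzi. Compliance-aware bandits. arXiv:1602.02852, 2016.
- M. Dudík, D. Hsu, S. Kale, N. Karampatziakis, J. Langford, L. Reyzin and T. Zhang. Efficient optimal learning for contextual bandits. *UAI*, 2011.
- Y. Freund, R. Schapire, Y. Singer and M. Warmuth. Using and combining predictors that specialize. *STOC*, 1997.
- K. Greenewald, A. Tewari, S. Murphy and P. Klasnja. Action centered contextual bandits. *NeurIPS*, 2017.
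- O. Hanna, M. Karakas, L. Yang and C. Fragouli. Learning for bandits under action erasures. arXiv:2406.18072, 2024.
- W. Hoeffding. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*, 1948.
- M. Hopkins, D. Kane, S. Lovett and G. Mahajan. Realizable learning is all you need. *TheoretiCS*, 2024.
- H.-Y. Huang, R. Kueng and J. Preskill. Predicting many properties of a quantum system from very few measurements. *Nature Physics*, 2020.
- N. Kallus. Instrument-armed bandits. *ALT*, 2018.
- M. Karakas, O. Hanna, L. Yang and C. Fragouli. Best-arm identification with noisy actuation. arXiv:2604.02255, 2026.
- M. Kearns. Efficient noise-tolerant learning from statistical queries. *J. ACM*, 1998.
- T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- F. Li, S. Carpenter, M. Buman and Y. Mintz. Power constrained nonstationary bandits with habituation and recovery dynamics. arXiv:2511.02944, 2025.
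- L. Li, W. Chu, J. Langford and X. Wang. Unbiased offline evaluation of contextual-bandit-based news article recommendation algorithms. *WSDM*, 2011.
- N. Natarajan, I. Dhillon, P. Ravikumar and A. Tewari. Learning with noisy labels. *NeurIPS*, 2013.
- A. Stirn and T. Jebara. Thompson sampling for noncompliant bandits. arXiv:1812.00856, 2018.
- J. Yao, E. Brunskill, W. Pan, S. Murphy and F. Doshi-Velez. Power constrained bandits. *Machine Learning for Healthcare*, PMLR 149, 2021. arXiv:2004.06230.

## Appendix A. Proofs

### A.1 Proof of Lemma 1

Consider the following process. At step $i$, algorithm $\mathcal A$ has history $H_{i-1}$, sees $C_i$ and proposes $B_i$. The step is *accepted* with probability $p$, independently of the past and of $(C_i,B_i,R_i(0),R_i(1))$. If it is accepted, $(C_i,B_i,R_i(B_i))$ is appended to the history. Otherwise the history is unchanged.

Given the acceptance indicators, the accepted steps among the first $n$ form an ordinary run of $\mathcal A$ of length at most $n$. Hence
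$$p\sum_{i\le n}\mathbb E\Delta(C_i,B_i)=\mathbb E\sum_{i\le n}\Delta(C_i,B_i)\mathbf 1\{i\text{ accepted}\}\le\mathcal R(n). \tag{2}$$

For (a), take $p=1-\varepsilon$ and note that $\lambda\le1-\varepsilon$.

For (b), run this process on the records $s=(c_i,a_i,y_i)_{i\le n}$, accepting step $i$ when $B_i=a_i$. Under $P_0^n$ it is the process above with $p=1/2$. Let $\pi_s(a\mid c)$ be the probability that $\mathcal A$ proposes $a$ in context $c$ from history $H_{i-1}$, averaged over a uniform $i\le n$ and over the draws $B_1,\dots,B_n$. Since $C_i$ is independent of $H_{i-1}$, (2) gives
$$\mathbb E\sum_a\pi_S(a\mid C)\Delta(C,a)\le2r_n$$
for an independent context $C$. Let $h_s(c)=\mathbf 1\{\pi_s(1\mid c)\ge1/2\}$. Then $\pi_s(h_s(c)\mid c)\ge1/2$, so $\mathbb E\ell(h_S)\le4r_n$. ∎

### A.2 Proof of Theorem 1

**Paired families.** A paired family with parameters $k$ and $g\in(0,1/4]$ has one environment for each $b\in\{0,1\}^k$. Contexts are uniform over $k$ signal contexts and $k$ payoff contexts, and rewards are binary. At payoff context $i$, action $b_i$ has mean $1/2+g$ and the other action has mean $1/2$. The rewards at signal context $i$ depend on $b$ only through $b_i$.

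**Lemma 4.** *Suppose that, after flipping, the observed mean at signal context $i$ does not depend on $b_i$ when action 1 is proposed. Suppose that it changes with $b_i$ by at most $u\ge0$ when action 0 is proposed. If $u>0$, suppose also that the latter means lie in $[1/4,3/4]$ and that action 0 has gap at least $1/4$ at signal contexts. Then for every algorithm there is a $b$ with*
$$\mathbb E_b\sum_{t\le T}\Delta(C_t,A_t)\ge\frac{e^{-9}}{16}\min\{k/u^2,\ k/g,\ gT\},$$
*where $k/0=\infty$.*

*Proof.* Consider only the first $T'=\min\{T,\lfloor k/g^2\rfloor\}$ rounds, and note that $T'\ge\frac12\min\{T,k/g^2\}$. Let $D_i(b)$ be the expected sum of gaps at the two contexts with index $i$. Let $N_i$ count the proposals of action 0 at signal context $i$. Let $b'$ differ from $b$ only in bit $i$.

For $x,y\in[1/4,3/4]$ we have $\mathrm{KL}(\mathrm{Bern}(x)\|\mathrm{Bern}(y))\le6(x-y)^2$. Observed payoff means lie in $[1/2,3/4]$ and change by at most $g$. By the chain rule, the laws of the observed history satisfy
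$$\mathrm{KL}(\mathbb P_b\|\mathbb P_{b'})\le6u^2\,\mathbb E_bN_i+6g^2\frac{T'}{2k}\le6u^2\,\mathbb E_bN_i+3 .$$
If $u^2\mathbb E_bN_i>1$, then $D_i(b)\ge1/(4u^2)$.

Otherwise the divergence is at most 9. Let $E_t$ be the event that the algorithm would propose $1-b_i$ in round $t$ if shown payoff context $i$. It depends on earlier rounds and on internal randomness, and it is independent of $C_t$. The Bretagnolle–Huber inequality $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ gives
$$D_i(b)+D_i(b')\ge\frac g{2k}\sum_{t\le T'}\big(\mathbb P_b(E_t)+\mathbb P_{b'}(E_t^c)\big)\ge\frac{e^{-9}gT'}{4k}.$$

In both cases $D_i(b)+D_i(b')\ge\frac{e^{-9}}4\min\{1/u^2,\ gT'/k\}$. Average over $b$ and sum over $i$. ∎

**Choice of scale.** For each $n$ we will construct a paired family $\Omega_n$ that is learnable without flips with regret at most $r_n\min\{t,n\}$ at every horizon $t$. By the two monotonicity properties of a profile, this is at most $\mathcal R(t)$. Give the families disjoint context sets and let $\Omega=\bigcup_n\Omega_n$. Every context reveals $n$, so a single algorithm has profile $\mathcal R$ on $\Omega$.

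Given $T$ and $\beta\in(0,1]$, call the least $n$ with $(n/T)^\beta\ge r_n$ the *critical scale*. It satisfies $2\le n\le T$, and
$$(n/T)^\beta\le2\big((n-1)/T\big)^\beta<2r_{n-1}\le4r_n .$$
Hence $\Psi_\beta(T)\le5Tr_n$. It suffices to prove a lower bound of order $Tr_n$ on $\Omega_n$ at the critical scale.

**Signal contexts.** For $M\in\{3/4,1\}$ and $u\le1/4$, let the means at signal context $i$ be
$$\mu(1)=M-\varepsilon u\,b_i,\qquad \mu(0)=\tfrac14+(1-\varepsilon)u\,b_i. \tag{3}$$
Action 0 has gap $M-1/4-ub_i\ge1/4$. After flipping, proposing 1 gives mean $(1-\varepsilon)M+\varepsilon/4$, which does not depend on $b_i$. Proposing 0 gives mean
$$(1-\varepsilon)/4+\varepsilon M+\lambda ub_i\in[1/4,5/8].$$
So Lemma 4 applies.

**Part (a).** Write $r=r_n$ and take
$$M=1,\qquad u=\sqrt r/4,\qquad k=\lceil n\sqrt r\rceil,\qquad g=\varepsilon r/8.$$
Since $n\sqrt r\ge1$, we have $k\le2n\sqrt r$.

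Without flips, always play 1 at signal contexts. At payoff context $i$, play 0 until a zero reward has appeared at signal context $i$, and play 1 afterwards. If $b_i=0$, this makes no mistakes. If $b_i=1$, the expected number of visits to payoff context $i$ before the first zero is $1/(\varepsilon u)$. The regret at horizon $t$ is thus at most
$$g\min\{t,\ k/(\varepsilon u)\}\le g\min\{t,\ 8n/\varepsilon\}\le r\min\{t,n\}.$$

At the critical scale for $\beta=2/3$ we have $n/\sqrt r\ge Tr$. Both $k/u^2$ and $k/g$ are at least $n/\sqrt r$. Lemma 4 therefore gives $\mathrm{reg}_c(T)\ge\lambda\varepsilon e^{-9}Tr/128$ in some environment.

**Part (b).** Take $M=3/4$, $u=1/4$ and $k=n$. Action 1 at signal context $i$ has mean $3/4-wb_i$, where $w=\varepsilon/4$. Take $g=w^2r_n/3$. All means lie in $[1/4,3/4]$.

Without flips, always play 1 at signal contexts. At payoff context $i$, play the estimate of $b_i$ obtained by comparing the empirical mean at signal context $i$ with $3/4-w/2$. After $l$ visits to that signal context, Hoeffding's inequality bounds the error probability by $e^{-lw^2/2}$. The expected number of visits to payoff context $i$ while this count equals $l$ is 1, and the context sequence is independent of the signal rewards. The expected number of mistakes per bit is therefore at most
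$$\sum_{l\ge0}e^{-lw^2/2}\le3/w^2.$$
The regret is at most $g\min\{t,3n/w^2\}\le r_n\min\{t,n\}$.

At the critical scale for $\beta=1$, both $k/u^2$ and $k/g$ are at least $n\ge Tr_n$. Lemma 4 gives the required bound. ∎

### A.3 Proof of Lemma 2

The last claim of the lemma follows from (1), because $\eta\le1-\eta$.

**Inverting one record.** Let $w=(\varepsilon-\eta)/\lambda\ge0$ and define
$$(Kf)(z)=(1+w)f(z)-wf(\bar z).$$
Then $K1=1$. By (1), $(1+w)P_\varepsilon-w\bar P_\varepsilon=P_\eta$, so for bounded $f$,
$$\int Kf\,dP_\varepsilon=\int f\,dP_\eta. \tag{4}$$
By Cauchy–Schwarz,
$$(Kf)(z)^2\le(1+2w)\big[(1+w)f(z)^2+wf(\bar z)^2\big].$$
Both $P_\varepsilon$ and $\bar P_\varepsilon$ are at most $P_0+\bar P_0\le\rho P_\eta$, and $1+2w\le1/\lambda$. Hence, with $\kappa=\rho/\lambda^2\ge1$,
$$\int(Kf)^2\,dP_\varepsilon\le\kappa\int f^2\,dP_\eta. \tag{5}$$

**Decomposition.** Symmetrizing $\varphi$ preserves its range and its mean $\theta=\int\varphi\,dP^n_\eta$, so assume that $\varphi$ is symmetric. Its Hoeffding decomposition under $P_\eta$ is
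$$\varphi(z_1,\dots,z_n)=\theta+\sum_{j=1}^n\sum_{|I|=j}\varphi_j(z_I),$$
where
$$\varphi_j(z_1,\dots,z_j)=\sum_{I\subseteq[j]}(-1)^{j-|I|}\int\varphi(z_I,\cdot)\,dP_\eta^{\,n-|I|}.$$
This identity holds at every point. Each $\varphi_j$ is bounded and symmetric, and integrates to zero under $P_\eta$ in each argument. By orthogonality,
$$\sum_{j=1}^n\binom nj\int\varphi_j^2\,dP_\eta^j=\mathrm{Var}_{P_\eta^n}(\varphi)\le\frac14 .$$

Let $\psi_j=K^{\otimes j}\varphi_j$. By (4), $\psi_j$ integrates to zero under $P_\varepsilon$ in each argument. Applying (5) to one argument at a time gives
$$\int\psi_j^2\,dP_\varepsilon^j\le\kappa^j\int\varphi_j^2\,dP_\eta^j.$$

**The estimator.** Take $m_0=\lceil\kappa n/\tau^2\rceil$ records from $P_\varepsilon$. Let $U$ be the average of $K^{\otimes n}\varphi$ over all $n$-subsets of them. Since $K1=1$,
$$U=\theta+\sum_{j=1}^n\binom nj\binom{m_0}j^{-1}\sum_{I\subseteq[m_0],\,|I|=j}\psi_j(Z_I).$$
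The terms $\psi_j(Z_I)$ have mean zero and are pairwise orthogonal. Using $\binom nj/\binom{m_0}j\le(n/m_0)^j$, we obtain
$$\mathbb E(U-\theta)^2=\sum_{j=1}^n\frac{\binom nj^2}{\binom{m_0}j}\int\psi_j^2\,dP^j_\varepsilon\le\sum_{j=1}^n\Big(\frac{\kappa n}{m_0}\Big)^j\binom nj\int\varphi_j^2\,dP^j_\eta\le\frac{\tau^2}4 .$$
Thus $\mathbb P(|U-\theta|>\tau)\le1/4$. By Hoeffding's inequality, the median of $\lceil8\log(1/\delta)\rceil$ independent copies of $U$ errs by more than $\tau$ with probability at most $\delta$. ∎

### A.4 Proof of Lemma 3

Let $N=\lceil d/\gamma\rceil$ and $W_0(h)=1$. For $i=1,\dots,N$, let $Q_i\propto W_{i-1}$ and set
$$f_i(h,c)=\frac\gamma{Q_i(h(c)\mid c)+\gamma}\in(0,1],\qquad W_i(h)=W_{i-1}(h)\big(1+f_i(h,C_i)\big).$$
For every $c$,
$$\sum_hQ_i(h)f_i(h,c)=\sum_a\frac{\gamma\,Q_i(a\mid c)}{Q_i(a\mid c)+\gamma}\le2\gamma.$$
The total weight therefore grows by a factor of at most $1+2\gamma$ per step, and $W_N(h)\le|V|e^{2\gamma N}$.

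Let $\bar f_i(h)=\mathbb E_Cf_i(h,C)$. Since $1/(1+x)\le1-x/2$ on $[0,1]$, the conditional mean of $1/(1+f_i(h,C_i))$ given the past is at most $e^{-\bar f_i(h)/2}$. It follows that $\exp(\frac12\sum_i\bar f_i(h))/W_N(h)$ has mean at most 1. By Markov's inequality and a union bound, with probability at least $1-|V|e^{-d}$, every $h\in V$ satisfies
$$\tfrac12\sum_{i\le N}\bar f_i(h)\le d+\log|V|+2\gamma N\le4\gamma N .$$
Take $Q=N^{-1}\sum_iQ_i$ and use the convexity of $x\mapsto1/(x+\gamma)$. ∎

### A.5 Proof of Theorem 3

Fix an environment in $\Omega$. We will show that
$$\mathrm{reg}_c(T)=O_\varepsilon\big(JTr_n+J^2\sqrt{dT}+J^4(n+n^2/k)\big). \tag{6}$$
This is trivial if $d>T/4$, so assume otherwise. The $J$ epochs contain at least $T$ rounds and gaps are nonnegative, so we may bound the regret of all $J$ epochs run to completion. Let $S\sim P_\eta^n$ and a context $C$ be independent of each other and of the run.

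**Step 1: The list is good on average.** Let $\ell^*(s)=\min_{h\in L(s)}\ell(h)$. By (1), $S$ can be generated from $S_0\sim P_0^n$ by flipping each recorded action independently with probability $\eta$. More than $k$ flips occur with probability at most
$$(en\eta/k)^k\le(e/8)^k\le2^{-J}\le1/T.$$
Otherwise $h_{S_0}\in L(S)$. By Lemma 1(b),
$$\mathbb E\,\ell^*(S)\le4r_n+1/T. \tag{7}$$

**Step 2: Each copy learns where it is awake.** Fix $s$. We claim that, with probability at least $1-1/T$,
$$\ell_{G_j(s)}(h)\le\ell^*(s)+4e_{j-1}/\lambda\qquad\text{for all }j\le J\text{ and }h\in V_j(s). \tag{8}$$
For $j=1$ this holds because $e_0\ge1$.

Consider an epoch $j<J$, so that $2^j<T$. The set $V_j(s)$ is determined before the epoch starts, and $|V_j(s)|e^{-d}\le1/(4JT)$. Thus $Q_j^s$ satisfies the conclusion of Lemma 3 except with probability $1/(4JT)$. Suppose that it does, and condition on all data before the play rounds of the epoch. This fixes $p_j$ and $G=G_{j+1}(s)$.

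Because $\gamma\le q_j\le1/2$, we always have $p_j\ge q_j\ge\gamma$. For $c\in G$, the sleeping rule gives
$$Q_j^s(a\mid c)+\gamma\le3q_j(a\mid c)\le3p_j(a\mid c).$$
For $h\in V_j(s)$, the summands of $\hat v^s_j(h)$ are therefore i.i.d., lie in $[0,1/\gamma]$, and have second moment at most
$$\mathbb E_C\Big[\frac{\mathbf 1\{C\in G\}}{p_j(h(C)\mid C)}\Big]\le24 .$$
Their mean is $v^*-\lambda\ell_G(h)$. Here $v^*$ is the expected reward that the clipped oracle collects on $G$, which does not depend on $h$. By Bernstein's inequality, except with probability $2|V_j(s)|e^{-d}\le1/(2JT)$, every $\hat v_j^s(h)$ differs from its mean by at most
$$\sqrt{\frac{48d}{2^j}}+\frac d{\gamma2^j}\le\frac{7\sqrt{dT}+\sqrt{dT}}{2^j}=e_j .$$

On this event, a minimizer of $\ell_G$ over $V_j(s)$ survives, and the loss on $G$ of every survivor exceeds the minimum by at most $4e_j/\lambda$. Since $G_{j+1}(s)\subseteq G_j(s)$ and $\Delta\ge0$,
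$$\min_{V_{j+1}(s)}\ell_{G_{j+1}(s)}=\min_{V_j(s)}\ell_{G_{j+1}(s)}\le\min_{V_j(s)}\ell_{G_j(s)} .$$
By induction these minima are at most $\ell^*(s)$. A union bound over the epochs proves (8). This step does not require the polls to be accurate.

**Step 3: The played policy is dominated by the awake copies.** Call a context $c$ *accurate* if $|\hat\theta_j(c,a,x)-\theta_j(c,a,x)|\le\tau$ for all $j\le J$, both actions $a$ and all $x\in\Gamma$. The function
$$s\mapsto\mathbf 1\{c\in G_j(s),\ Q_j^s(a\mid c)\ge x\}$$
is determined before the poll records of epoch $j$ are drawn, so Lemma 2 applies conditionally on the earlier data. Since $|\Gamma|\le J$, each fixed $c$ is accurate with probability at least $1-1/T$.

Let $c$ be accurate. If $q_j(a\mid c)=1/2$, no copy falls asleep at $c$ on account of action $a$. Otherwise $x=2q_j(a\mid c)$ belongs to $\Gamma$ and $\hat\theta_j(c,a,x)<2\tau$, so $\theta_j(c,a,x)\le3\tau$. Hence $\mathbb P_S(c\in G_j(S))$ falls by at most $6\tau$ per epoch, and it stays at least $1-6\tau J=1/2$.

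Every copy requests some action with probability at least $1/2$. So some action $a$ has $\theta_j(c,a,1/2)\ge1/4\ge3\tau$, and for that action $q_j(a\mid c)=1/2$. It follows that $p_j(\cdot\mid c)\le2q_j(\cdot\mid c)$.

For either action, $q_j(a\mid c)=\gamma$ or $\theta_j(c,a,q_j(a\mid c))\ge\tau$. By Markov's inequality,
$$p_j(a\mid c)\le2\gamma+\frac2\tau\,\mathbb E_S\big[\mathbf 1\{c\in G_j(S)\}\,Q_j^S(a\mid c)\big]. \tag{9}$$

**Step 4: Summing up.** A play round of epoch $j$ has expected gap $\mathbb E\sum_ap_j(a\mid C)\Delta(C,a)$. Inaccurate contexts contribute at most $1/T$, and $\sum_a\Delta(c,a)\le1$. By (9) and Fubini's theorem, and then by (7) and (8), the expected gap is at most
$$\frac1T+2\gamma+\frac2\tau\,\mathbb E\sum_hQ_j^S(h)\,\ell_{G_j(S)}(h)\ \le\ \frac1T+2\gamma+24J\Big(4r_n+\frac2T+\frac{4e_{j-1}}\lambda\Big).$$
We have $\sum_{j\le J}2^j\le4T$, $\gamma T\le2\sqrt{dT}$ and $2^je_{j-1}=16\sqrt{dT}$. The play rounds thus contribute $O_\varepsilon(JTr_n+J^2\sqrt{dT})$.

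There are $J(\lceil d/\gamma\rceil+m)$ other rounds, each with gap at most 1. Here $d/\gamma\le\sqrt{dT}$, and
$$m=O\big(J^3n/(\eta\lambda^2)\big)=O_\varepsilon\big(J^3(n+n^2/k)\big).$$
This proves (6).

Finally, let $Y=(n^2T)^{1/3}$, so that $\Psi_{2/3}(T)=Tr_n+Y$. We have $n\le Y$ because $n\le T$. By the choice of $k$,
$$n^2/k\le Y,\qquad d=O(kJ),\qquad \sqrt{kT}\le\sqrt{2JT}+Y.$$
Also $\sqrt T\le T/n+Y\le Tr_n+Y$, as one sees by considering $n\le\sqrt T$ and $n>\sqrt T$ separately. So (6) is $O_\varepsilon(J^4\Psi_{2/3}(T))$. ∎

### A.6 Proof of Theorem 4

**Upper bound.** Propose uniformly for $n$ rounds, obtaining records $s$. Then run EXP4 on the $2^n$ policies $h_{s^I}$ with $I\subseteq[n]$. With two actions, $N$ experts and rewards in $[0,1]$, EXP4 has expected regret at most $2\sqrt{T\log N}$ against each expert (Lattimore and Szepesvári, 2020, Theorem 18.1).

Let $I$ be the set of rounds that were actually flipped. Given the context and potential rewards, the performed action is uniform whatever the rate function is, so $s^I\sim P_0^n$. The regret of $h_{s^I}$ against the clipped oracle is at most $\ell(h_{s^I})$ per round. Conditioning on the first $n$ rounds, including their flips, and using Lemma 1(b), we get
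$$\mathrm{reg}_c(T)\le n+4Tr_n+2\sqrt{nT}\le4\big(Tr_n+\sqrt{nT}\big).$$
Minimize over $n\le T$.

**Lower bound.** Use paired families with $k=n$ and flip rate $\varepsilon$ at the payoff contexts. Let $\lambda'=1-2\varepsilon'>\lambda$. At signal context $i$, let actions 1 and 0 have means $1/2+\alpha$ and $1/2-\alpha$, where:

- if $b_i=0$, then $\alpha=1/4$ and the flip rate is $\varepsilon$;
- if $b_i=1$, then $\alpha=\lambda/(4\lambda')$ and the flip rate is $\varepsilon'$.

After flipping, the observed means are $1/2\pm\lambda/4$ in both cases. The proof of Lemma 4 uses only the observed means and the gaps, so the lemma applies with $u=0$.

Without flips, action 1 at signal context $i$ has mean $3/4-wb_i$, where $w=(1-\lambda/\lambda')/4>0$. Take $g=w^2r_n/3$. All means lie in $[1/4,3/4]$, and the algorithm from part (b) of Appendix A.2 has regret at most $r_n\min\{t,n\}$.

At the critical scale for $\beta=1/2$ we have $k/g\ge n/r_n\ge Tr_n$. Since $1-2\varepsilon(c)\ge\lambda$ in every context, Lemma 4 gives
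$$\mathrm{reg}_c(T)\ge\frac{\lambda w^2e^{-9}}{48}\,Tr_n\ge\frac{\lambda w^2e^{-9}}{240}\,\Psi_{1/2}(T)$$
for some environment and its associated rate function. ∎
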